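# Mistake-Controlled Perceptrons Reach the Maximum Margin Exactly When They Trace the Whole Soft Margin Path

Claude

*Autonomous unpublished manuscript*

## Abstract

MICRA is a Perceptron-like algorithm (PLA) whose margin threshold and effective learning rate are powers of the number of mistakes. Tsampouka and Shawe-Taylor proved that it ends near the maximum margin hyperplane if its exponents satisfy $0<\epsilon\delta+\zeta<1$. We show that under the same condition its whole trajectory converges uniformly to the regularisation path of the 1-norm soft margin SVM, of which that hyperplane is the last point. We also prove that the condition is necessary and determine the worst-case order of the margin deficit. Separability can be dropped if the weight vector is projected onto the unit ball instead of the unit sphere. On randomly drawn patterns, one run of $\tilde O(R^2B^2/\alpha^2)$ updates then makes every iterate $\alpha$-optimal for its own norm bound, as that bound grows to $B$. Up to logarithms, a PLA needs this many updates for a single point of the path.

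## 1. Introduction

A Support Vector Machine (SVM) trades the length of the weight vector against the hinge loss. The optimal trade-offs form a curve, the regularisation path (Hastie et al., 2004), which on separable data ends at the maximum margin hyperplane.

Large margin PLAs were designed to find this endpoint without solving a quadratic programme. Early examples are aggressive ROMMA (Li & Long, 2002) and ALMA$_2$ (Gentile, 2001). Tsampouka and Shawe-Taylor (2007) introduced the Mistake-Controlled Rule Algorithm MICRA$^{\epsilon,\zeta}$, which uses the threshold $\beta t^{-\epsilon}$ and the effective learning rate $\eta t^{-\zeta}$ at the $t$-th mistake. Their theorem gives finite convergence on separable data for $\zeta\le1$. It also shows that, for patterns of length at most $R$ and $\eta=\eta_0(\beta/R)^{-\delta}$, the margin tends to its maximum as $\beta/R\to\infty$ provided $0<\epsilon\delta+\zeta<1$. Later algorithms come with sharper update bounds (Panagiotakopoulos & Tsampouka, 2008; 2011; 2012) or translation invariant ones (Ho-Nguyen et al., 2025). Their optimality guarantees still refer to the endpoint and to separable data.

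Here we strengthen the theorem on MICRA. We show that its condition is necessary, we find the rate of convergence, and we prove that the unmodified algorithm passes close to every soft margin solution on its way to the hard margin one. For a variant that differs only in its normalisation, we remove the separability assumption and give a finite-time guarantee for every iterate. Thus the $\alpha^{-2}$ order of updates that earlier PLAs spend on one hyperplane yields the entire path, up to logarithmic factors.

Section 2 defines the algorithms and the path. The two theorems and their proofs occupy Section 3. Section 4 compares them with known guarantees, and Section 5 concludes.

## 2. Perceptron-Like Classifiers and the Soft Margin Path

Let $y_1,\dots,y_m$ be training patterns in a Euclidean space, already augmented and multiplied by their labels, with $y_1\neq0$. Put $R=\max_k\|y_k\|$. The set is separable if its maximum directional margin
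$$\gamma=\max_{\|u'\|=1}\min_k u'\cdot y_k$$
is positive. In that case $u$ denotes the optimal direction.

MICRA has positive parameters $\beta,\eta,\epsilon,\zeta$ and starts from $u_1=y_1/\|y_1\|$. A presented pattern $y$ is a mistake if
$$u_t\cdot y\le C_t\equiv\beta t^{-\epsilon}.\tag{1}$$
A mistake advances the counter $t$ and triggers the update
$$u_{t+1}=\frac{u_t+h_ty/R}{N_t},\qquad h_t\equiv\eta t^{-\zeta},\tag{2}$$
where $N_t=\|u_t+h_ty/R\|$. We also consider **ball-MICRA**, which borrows the normalisation $N_t=\max\{1,\|u_t+h_ty/R\|\}$ from ALMA$_2$.

Either algorithm converges at the first value $t_{\rm c}$ of the counter for which no pattern satisfies (1). We write $f$ for the margin of the direction of $u_{t_{\rm c}}$ divided by $\gamma$. Since $\|u_t\|\le1$,
$$1\ge f>C_{t_{\rm c}}/\gamma.\tag{3}$$
An epoch presents each pattern once, in any order. Cyclic presentation uses the order $y_1,\dots,y_m$ in every epoch.

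The connection with SVMs appears after the rescaling
$$r_t\equiv1/C_t,\qquad w_t\equiv r_tu_t .$$
Then $\|w_t\|\le r_t$, and (1) reads $w_t\cdot y\le1$. Define the hinge loss, the margin error rate and the optimal loss by
$$\ell(w)=\mathbb E\,(1-w\cdot y)_+,\qquad\nu(w)=\mathbb P(w\cdot y\le1),\qquad\ell^*(r)=\min_{\|w\|\le r}\ell(w).$$
Here $y$ is uniform on the training set, except in Theorem 2, where its distribution is arbitrary.

On a finite set $\ell$ is a non-negative maximum of finitely many affine functions. Its set $\mathcal M$ of minimisers is therefore a non-empty polyhedron. Let $r^*$ be the least norm in $\mathcal M$. For $r\le r^*$, a minimiser of $\ell$ over the ball of radius $r$ cannot be interior, since it would then belong to $\mathcal M$. By strict convexity of the ball the minimiser is unique. We call it $w(r)$.

The curve $w(r)$, $0\le r\le r^*$, is the **soft margin path**. By Lagrange duality it contains the solution of the 1-norm soft margin SVM in the augmented space for every value of the regularisation constant. On separable data $r^*=1/\gamma$ and $w(r^*)=u/\gamma$.

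We need two properties of the path. Let $r\le r'\le r^*$. The vector $w(r)$ is the shortest one in the convex set $\{\ell\le\ell^*(r)\}$, which contains $w(r')$. Hence $w(r)\cdot w(r')\ge r^2$, and
$$\|w(r')-w(r)\|^2\le r'^2-r^2.\tag{4}$$
Next, Hoffman (1952) proved that the distance of a point from the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. So there is $\mu>0$, depending on the training set, such that
$$\ell(w)-\ell^*(r^*)\ge\mu\operatorname{dist}(w,\mathcal M)\quad\text{for all }w.\tag{5}$$
In particular $\ell^*(r)-\ell^*(r^*)\ge\mu(r^*-r)$, and the convexity of $\ell^*$ gives
$$\ell^*(r)-\ell^*(r')\ge\mu(r'-r).\tag{6}$$

## 3. The Trajectory of MICRA$^{\epsilon,\zeta}$

**Theorem 1** *Fix $\epsilon,\zeta,\eta_0>0$ and a real $\delta$. Put*
$$b=\beta/R,\qquad\eta=\eta_0b^{-\delta},\qquad\kappa=\epsilon\delta+\zeta,\qquad\chi=\epsilon^{-1}\max\{0,\min\{\kappa,1-\kappa\}\}.$$
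*The following hold for MICRA and for ball-MICRA as $b\to\infty$.*

*(a) Let $0<\kappa<1$ and let the data be separable. Put $t_0=(\beta/\gamma)^{1/\epsilon}$ and $h_0=\eta t_0^{-\zeta}$. For all large $b$ the algorithm converges, $t_{\rm c}=(1+o(1))t_0$, and*
$$1-f\le(1+o(1))\frac R\gamma\left(\frac{h_0}2+\frac\epsilon{h_0t_0}\right)=O(b^{-\chi}).\tag{7}$$
*This is uniform over orders of presentation and over training sets with $\gamma/R$ bounded away from zero.*

*(b) Let $0<\kappa<1$ and let a fixed training set be presented in epochs. Assume that it is separable in the case of MICRA; for ball-MICRA it may be arbitrary. Then every $t$ with $r_t\le r^*$ is reached, and for every fixed $\underline r\in(0,r^*)$*
$$\max_{t:\ \underline r\le r_t\le r^*}\|w_t-w(r_t)\|=O(b^{-\chi/2}).\tag{8}$$
*In particular, $\|w_t-w(r_t)\|\to0$ uniformly over all $t$ with $r_t\le r^*$.*

*(c) For every choice of the fixed parameters there is $c>0$ with the following property. For all large $b$ there are two patterns in the plane, with $\gamma/R\ge1/\sqrt2$, on which cyclic presentation ends with $1-f\ge cb^{-\chi}$. If $\kappa\notin(0,1)$, these patterns do not depend on $b$, and the uniform convergence in (b) also fails on them.*

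*Thus, under cyclic presentation, $0<\epsilon\delta+\zeta<1$ is necessary and sufficient both for attaining the maximum margin on all separable sets and for tracing the path on all such sets.*

**Proof** We rescale so that $R=1$. As long as $r_t$ lies in a fixed compact subset of $(0,\infty)$,
$$t\asymp b^{1/\epsilon},\qquad h_t\asymp b^{-\kappa/\epsilon},\qquad th_t\asymp b^{(1-\kappa)/\epsilon}.\tag{9}$$

*Part (a).* Put $z_t=u\cdot u_t$. It lies in $[0,1]$ because $u_t$ is a non-negative combination of patterns. By (1), both normalisations satisfy $N_t\le M_t\equiv1+h_tC_t+h_t^2/2$. Hence $z_{t+1}\ge(z_t+h_t\gamma)/M_t$. With $d_t\equiv(1-C_tz_t/\gamma)_+\le1$ this gives
$$\frac{C_tz_{t+1}}\gamma\ge1-\frac{d_t+h_t^2/2}{M_t}.$$
The right side lies in $[0,1]$, and $C_{t+1}/C_t\ge1-\epsilon/t$. Therefore
$$d_{t+1}\le\frac{d_t+h_t^2/2}{1+h_tC_t}+\frac\epsilon t.\tag{10}$$

Suppose that $t$ is reached and $1/2\le r_t\le3/\gamma$. We iterate (10) over the preceding $\lfloor t/\ln t\rfloor$ updates. During them the counter, the learning rate and the threshold change by factors $1+o(1)$. The initial value is damped by $\exp(-\Omega(th_t/\ln t))$, which by (9) is smaller than every power of $1/b$. Summing the geometric series and using $h_t\to0$, we obtain
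$$d_t\le(1+o(1))\,r_t\left(\frac{h_t}2+\frac\epsilon{th_t}\right)=O(b^{-\chi}).\tag{11}$$

Since $z_t\le1$, we have $C_t/\gamma\ge1-d_t$. For large $b$, the first $t$ with $r_t\ge2/\gamma$ can therefore not be reached, so the algorithm converges. By (3), $1\ge f>C_{t_{\rm c}}/\gamma\ge1-d_{t_{\rm c}}$. It follows that $t_{\rm c}=(1+o(1))t_0$, and (11) yields (7).

*Part (b).* At convergence $w_t\cdot y_k>1$ for all $k$. A vector shorter than $w_t$ then has zero loss, so $r_t>r^*$. This proves the first assertion. It also shows that an epoch which starts with $r_t\le r^*$ contains between $1$ and $m$ updates.

Let $v=w(r')$ with $\underline r\le r'\le r^*$, and define
$$\psi_t=\tfrac12r_t(1+\|u_t\|^2)-v\cdot u_t,\qquad\text{so that}\qquad\|w_t-v\|^2=r'^2-r_t^2+2r_t\psi_t.\tag{12}$$
We shall show that $\psi_t\le0$ at the start of each epoch, from an early stage until $r_t$ is very close to $r'$. On the sphere this says $v\cdot w_t\ge\|w_t\|^2$, which is the inequality that ROMMA maintains for separating vectors $v$.

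Consider an update and put $x=u_t+h_ty$. Then
$$\tfrac12r_t(1+\|x\|^2)-v\cdot x\le\psi_t-h_t(v-w_t)\cdot y+\tfrac12r_th_t^2.$$
Either $N_t=1$, or $N_t=\|x\|\le(1+\|x\|^2)/2$ and $\|u_{t+1}\|=1$. In both cases
$$\psi_{t+1}\le\frac{\psi_t-h_t(v-w_t)\cdot y+r_th_t^2/2}{N_t}+r_{t+1}-r_t.\tag{13}$$

Put $r_-=\frac12\min\{\underline r,\,1,\,1-\ell^*(\underline r)\}$, which is positive by (6). Take an epoch that starts at $t$ with $r_-/2\le r_t\le r^*$ and contains $n$ updates. Within it the current vector $w$ equals $w_t+O(h_t)$, every normalisation is $1+O(h_t)$, and every learning rate is $h_t(1+O(1/t))$. The radius grows by $O(1/t)$.

The difference $(1-w\cdot y)_+-(1-v\cdot y)_+$ is at most $(v-w)\cdot y$ if $y$ is a mistake, and at most $0$ otherwise. So the sum of $(v-w)\cdot y$ over the updates of the epoch is at least $m(\ell(w_t)-\ell(v))-O(h_t)$. Applying (13) $n$ times and using (9), we find
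$$\psi_{t+n}\le\psi_t/\Pi-mh_t\left(\ell(w_t)-\ell(v)-K_0b^{-\chi}\right).\tag{14}$$
Here $\Pi>0$ is the product of the normalisations, and $K_0>0$ does not depend on $t$, $r'$ or $b$. Put $\sigma=K_0b^{-\chi}/\mu$. By (6) and (14),
$$\psi_t\le0\ \text{ and }\ r_t\le r'-\sigma\quad\Longrightarrow\quad\psi_{t+n}\le0.\tag{15}$$

To start this induction, consider the epochs that begin with $r_-/2\le r_t\le r_-$. By (9), the sum of $h_t$ over their starting times tends to infinity. We claim that $\psi_t\le0$ at one of these times.

For ball-MICRA we have $\Pi\ge1$, $\psi_t\le2r^*$ and $\ell(w_t)-\ell(v)\ge\mu\underline r/2$. By (14), a positive $\psi_t$ decreases by $\Omega(h_t)$ per epoch, and the claim follows.

For MICRA, let $\bar y$ be the mean pattern, $e=\bar y/\|\bar y\|$ and $c_t=e\cdot u_t$. Throughout these epochs the threshold exceeds $1$, so every pattern is a mistake. Expanding (2) gives
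$$c_{t+m}=c_t+mh_t\left(\|\bar y\|(1-c_t^2)+o(1)\right).$$
Every unit vector in the cone generated by the patterns has inner product at least $\gamma$ with $u$. Thus $\|u_t+e\|\ge2\gamma$, that is, $c_t\ge2\gamma^2-1>-1$. Consequently $c_t$ rises above any fixed level below $1$, and cannot afterwards fall more than $o(1)$ below that level. At the last of these starting times we therefore have $u_t=e+o(1)$. Moreover $v\cdot\bar y\ge1-\ell(v)\ge2r_-$ and $\|\bar y\|\le1$, so $v\cdot e\ge2r_-$. Hence $\psi_t\le-r_-+o(1)<0$. Both arguments are uniform in $r'$.

Now let an epoch start at $t$ with $\underline r\le r_t\le r^*$, and choose $r'=\min\{r_t+\sigma,r^*\}$. We show that $\psi_t\le O(\sigma)$.

- If $r_t\le r^*-\sigma$, then $\psi_t\le0$ by (15).
- If $r_t>r^*-\sigma$ and the algorithm is MICRA, then $v=u/\gamma$. Hence $\psi_t\le r_td_t=O(\sigma)$ by (11).
- If $r_t>r^*-\sigma$ and the algorithm is ball-MICRA, then $v=w(r^*)$. All of $\mathcal M$ lies in the half-space $v\cdot x\ge r^{*2}$, and $r^{*2}-v\cdot w_k\ge r_k\psi_k$ whenever $r_k\le r^*$. So (5) gives $\ell(w_k)-\ell(v)\ge\mu r_k(\psi_k)_+/r^*$. By (15), $\psi\le0$ at the first epoch start with radius above $r^*-\sigma$. By (14), its positive part thereafter grows by at most $mh_k\mu\sigma$ in an epoch starting at $k$, and does not grow if $\psi_k\ge\sigma r^*/r_k$. It therefore stays $O(\sigma)$.

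Equations (12) and (4) now give $\|w_t-w(r_t)\|=O(\sqrt\sigma)$. Within an epoch $w_t$ moves by $O(h_t)$, and by (4) the vector $w(r_t)$ moves by $O(t^{-1/2})$. Both are $O(b^{-\chi/2})$. Applying the argument with $\underline r/2$ in place of $\underline r$ proves (8). The last assertion of (b) follows because $\|w_t-w(r_t)\|\le2r_t$ and $\underline r$ is arbitrary.

*Part (c).* We use two constructions. In both, the patterns have a positive inner product, so the two normalisations coincide. In both, $u=(1,0)$, $\gamma=\cos\varphi$, and we write $u_t=(\cos\theta_t,\sin\theta_t)$. While $C_t\ge1$ every pattern is a mistake, so $y_1$ is used at odd $t$ and $y_2$ at even $t$.

Suppose first that $\kappa>1/2$. Take
$$\varphi=\tfrac\pi4b^{-\chi/2},\qquad y_1=(\cos\varphi,\sin\varphi),\qquad y_2=(\cos\varphi,0).$$
Then $0\le\theta_t\le\varphi$. Write $u_t=p_1y_1+p_2y_2$. An update with $y_2$ followed by one with $y_1$ turns $(p_1,p_2)$ into a multiple of $(p_1+N_th_{t+1},\,p_2+h_t)$. We have $N_t\ge1$, $h_t/h_{t+1}\le2^\zeta$, and $p_2=0$ at $t=2$. By induction, $p_2/p_1\le2^\zeta$ at the last even time $t_1$ with $C_{t_1}\ge1$. Hence
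$$\sin\theta_{t_1}\ge\frac{p_1\sin\varphi}{p_1+p_2}\ge\frac{\sin\varphi}{1+2^\zeta}.$$

Later updates with $y_1$ do not decrease $\theta_t$, and those with $y_2$ divide $\sin\theta_t$ by at most $1+h_t$. The margin of $u_t$ is always at least $\cos^2\varphi$, so no update occurs once $C_t<\cos^2\varphi$. This leaves $O(\varphi^2b^{1/\epsilon}+1)$ updates from $t_1$ on, and by (9) their learning rates have a bounded sum. Therefore $\sin\theta_t=\Omega(\varphi)$ for $t_1\le t\le t_{\rm c}$. The pattern $y_2$ shows that $f\le\cos\theta_{t_{\rm c}}$, so $1-f=\Omega(\varphi^2)=\Omega(b^{-\chi})$.

Suppose next that $\kappa\le1/2$. Take
$$y_1=(\cos\varphi,\sin\varphi),\qquad y_2=(\cos\varphi,-\sin\varphi),\qquad\varphi=\tfrac12\arccos\tfrac34 .$$
Now $u_t\cdot y_k\ge3/4$ always. So updates occur only while $C_t\ge3/4$, and $1+3h_t/4\le N_t\le1+h_t$. Put
$$x_t=(-1)^t\frac{\sin\theta_t}{\sin\varphi},\qquad s_t=\frac{h_t}{2+h_t},\qquad E_t=\left(|x_t-s_t|-\frac{s_t}3\right)_+ .$$
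While the patterns alternate, $x_{t+1}=(h_t-x_t)/N_t$. Using $h_t-s_t=s_t(1+h_t)$, we get
$$|x_{t+1}-s_t|=\frac{|s_t-x_t+s_t(1+h_t-N_t)|}{N_t}\le\frac{|x_t-s_t|+s_th_t/4}{1+3h_t/4}.$$
Since $(1+3h_t/4)^{-1}\le1-s_t$ and $0\le s_t-s_{t+1}\le\zeta s_t/t$, it follows that
$$E_{t+1}\le(1-s_t)E_t+\frac{4\zeta s_t}{3t}.$$

We start this recursion at the first $t$ with $C_t\le2$, where $E_t\le2$. From there on $s_t\asymp b^{-\chi}$, and $ts_t$ grows like a positive power of $b$. Once $C_t\le3/2$, we thus have $E_t\le2e^{-\Omega(ts_t)}+O(1/t)=o(s_t)$. Hence $x_t\ge s_t/2$ as long as the updates have alternated.

But $x_t>0$ means that the pattern presented next is the one with the smaller margin. Either it is a mistake or the algorithm has converged. So the alternation persists to the end. The final margin is $\cos(\varphi+|\theta_{t_{\rm c}}|)\le\cos\varphi-x_{t_{\rm c}}\sin^2\varphi$, which gives $1-f=\Omega(b^{-\chi})$.

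Finally, if $\kappa\notin(0,1)$ then $\chi=0$ and neither construction depends on $b$. In that case $|\theta_t|$ is also bounded away from zero at the last $t$ with $r_t\le r^*$, whereas $w(r_t)\to u/\gamma$ by (4). So the trajectory does not converge to the path. $\square$

**Remark 1** With $\zeta=1/2$, $\delta=0$ and $\eta=\sqrt{2\epsilon}$, the two terms in (7) are equal for every $\gamma$, and
$$1-f\le(1+o(1))\frac R\gamma\sqrt{\frac{2\epsilon}{t_{\rm c}}}.$$
For $\epsilon=1/2$ and $\beta=R/\alpha$ this gives a deficit of at most $(1+o(1))\alpha$ after $(1+o(1))R^2/(\alpha\gamma)^2$ updates. A smaller $\epsilon$ multiplies the number of updates needed for a given guarantee by $2\epsilon$. This agrees with the advantage of small $\epsilon$ observed by Tsampouka and Shawe-Taylor (2007). Choosing $\beta$ for a prescribed accuracy then requires an estimate of $\gamma$.

**Example 1** Tsampouka and Shawe-Taylor (2007) left the case $\epsilon=\zeta=1/2$, $\delta=1$ undecided. It has $\kappa=1$, so by part (c) it fails to attain the maximum margin, whatever the value of $\eta_0$. The counterexamples are legitimate augmented data. Indeed, two independent vectors in the plane have opposite non-zero components along the normal to their sum, and this normal can serve as the augmented direction.

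On inseparable data the change of normalisation in part (b) cannot be avoided. For the patterns $-1,1,1$ on the line, MICRA with $\eta<1$ keeps $u_t=-1$ forever, while $w(r)=r$.

The constant in (8) depends on the training set. For randomly drawn patterns we now give a finite-time bound in which neither the dimension, nor the number of patterns, nor a margin appears. If $\nu(w_t)=0$ at some stage, the algorithm has converged. We then continue it formally with updates by $y=0$, so that $w_t$ is defined for every $t$.

**Theorem 2** *There is $K\ge1$, depending only on $\epsilon$ and $\zeta$, such that the following holds for all $\beta,\eta>0$ and $p\in(0,1)$. Start ball-MICRA anywhere in the unit ball, and present independent patterns from any distribution with $\|y\|\le R$. Put*
$$\Lambda_t=\ln\frac{3t^3}p,\qquad a_t=KRr_t\left(h_t\Lambda_t\ln t+\frac1{th_t}\right),\qquad W_t=\{\lceil t/2\rceil,\dots,t\}.$$
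*With probability at least $1-p$, simultaneously for all $t\ge2$,*
$$\ell(w_t)\le\ell^*(r_t)+a_t\max_{k\in W_t}\nu(w_k)\tag{16}$$
*and*
$$\min_{k\in W_t}\ell(w_k)\le(1+a_t)\,\ell^*\!\left(\frac{r_t}{1+a_t}\right).\tag{17}$$

**Proof** Again let $R=1$. Denote the pattern of the $k$-th update by $y^{(k)}$, and put $\lambda_k=r_kh_k$. Let $q_k$ be the projection of $w_k+\lambda_ky^{(k)}$ onto the ball of radius $r_k$. Then $w_{k+1}=(r_{k+1}/r_k)q_k$.

Given the past, $y^{(k)}$ has the law of $y$ conditioned on $w_k\cdot y\le1$. Let $\bar y_k$ be its conditional mean, with $\bar y_k=0$ after convergence. For a vector $v$ put
$$D_k=\|w_k-v\|^2,\qquad X_k=(v-w_k)\cdot y^{(k)},\qquad g_k=(v-w_k)\cdot\bar y_k .$$
For any $a\ge0$ we have $\mathbb E(1+a-v\cdot y)_+\ge\mathbb E[(1+a-v\cdot y)\mathbf 1\{w_k\cdot y\le1\}]$. Rearranging gives
$$\ell(w_k)\le\mathbb E(1+a-v\cdot y)_++\nu(w_k)(g_k-a).\tag{18}$$

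Fix $t\ge2$. Let $\lambda_+$ and $\lambda_-$ be the largest and smallest $\lambda_k$ for $k\in W_t$, and let $\Delta=\max_{k\in W_t}(r_{k+1}-r_k)$. Then $\lambda_\pm\asymp\lambda_t$ and $\Delta=O(r_t/t)$. All implied constants in this proof depend only on $\epsilon$ and $\zeta$.

Let $v_1$ minimise $\ell$ over the ball of radius $r_t$. Let $v_2$ be $1+a_t$ times a minimiser over the ball of radius $r_t/(1+a_t)$. Both vectors are deterministic and have norm at most $r_t$.

*Step 1: the noise.* Fix $i\in W_t$ and $v\in\{v_1,v_2,w_i\}$. Put $n=t+1-i$, $\hat D=\max_{i\le k\le t+1}D_k$ and $\vartheta=1/(8n\lambda_+^2)$. Since $|X_k|\le\sqrt{D_k}$, Hoeffding's lemma shows that
$$\exp\sum_{k=i}^{j-1}\left(2\vartheta\lambda_k(g_k-X_k)-2\vartheta^2\lambda_k^2D_k\right),\qquad j\ge i,$$
is a supermartingale starting at $1$. By the maximal inequality for non-negative supermartingales, it stays below $e^{\Lambda_t}$ except with probability $e^{-\Lambda_t}$. On that event
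$$\sum_{k=i}^{j-1}2\lambda_k(g_k-X_k)\le\hat D/4+8n\lambda_+^2\Lambda_t\qquad(i\le j\le t+1).\tag{19}$$
The total failure probability over all $t$, $i$ and $v$ is at most $\sum_{t\ge2}p/t^2<p$. From now on we assume that all the inequalities (19) hold.

*Step 2: regular stretches.* Call update $k$ regular for $v$ if $\|q_k-v\|\le\|w_k+\lambda_ky^{(k)}-v\|$. In an irregular update we have $w_k+\lambda_ky^{(k)}=N_kq_k$ with $N_k>1$ and $\|q_k\|=r_k$. The identity
$$\|N_kq_k-v\|^2=\|q_k-v\|^2+2(N_k-1)\,q_k\cdot(q_k-v)+(N_k-1)^2r_k^2$$
then shows that
$$\text{update }k\text{ is irregular}\quad\Longrightarrow\quad q_k\cdot v>r_k^2,\ \text{ and hence }\|v\|>r_k.\tag{20}$$

Since $\|w_{k+1}-q_k\|\le\Delta$, a regular update with $k\in W_t$ satisfies
$$D_{k+1}\le D_k-2\lambda_kX_k+\lambda_k^2+2\Delta\sqrt{D_{k+1}}.$$
Suppose that the updates $i,\dots,t$ are regular and that $g_i,\dots,g_t\ge0$. We sum the last inequality and use (19), $\Lambda_t\ge1$ and $2n\Delta\sqrt{\hat D}\le\hat D/4+4n^2\Delta^2$. For $i\le j\le t+1$ this yields
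$$D_j+2\sum_{k=i}^{j-1}\lambda_kg_k\le\hat D/2+A,\qquad A\equiv D_i+4n^2\Delta^2+9n\lambda_+^2\Lambda_t.$$
Maximising over $j$ gives $\hat D\le2A$. Taking $j=t+1$ then gives
$$\sum_{k=i}^t\lambda_kg_k\le D_i+4n^2\Delta^2+9n\lambda_+^2\Lambda_t.\tag{21}$$

*Step 3: one good iterate in the window.* Let $v\in\{v_1,v_2\}$. This vector may lie outside the current ball at all times before $t$, so the projections can increase the distance to it. The key observation is that they can do so only when that distance is already small. If update $k\in W_t$ is irregular, then (20) gives $k<t$ and $w_{k+1}\cdot v>r_kr_{k+1}$. Hence
$$D_{k+1}\le(r_{k+1}-r_k)^2+r_t^2-r_k^2\le2(r_t^2-r_k^2)\le4r_t\Delta(t-k).\tag{22}$$

Put $Q=\max\{4r_t\Delta,\,8r_t^2/t\}=O(r_t^2/t)$. Let $i$ be the largest index in $W_t$ with $D_i\le Q(t+1-i)$. Such an index exists because $D_{\lceil t/2\rceil}\le4r_t^2$. By (22) and the maximality of $i$, the updates $i,\dots,t$ are regular. So either one of $g_i,\dots,g_t$ is negative, or (21) applies. In both cases some $k\in W_t$ satisfies
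$$g_k\le\frac{Q+4t\Delta^2+9\lambda_+^2\Lambda_t}{\lambda_-}=O\!\left(r_th_t\Lambda_t+\frac{r_t}{th_t}\right).$$
The implied constant does not depend on $K$, so we may choose $K$ large enough that $g_k\le a_t/2$.

For $v=v_2$, inequality (18) with $a=a_t$ now proves (17). For $v=v_1$, inequality (18) with $a=0$ gives an index $k\in W_t$ such that
$$\ell(w_k)\le\ell^*(r_t)+\bar\nu a_t/2,\qquad\bar\nu\equiv\max_{j\in W_t}\nu(w_j).\tag{23}$$

*Step 4: passing to the current iterate.* We use earlier iterates as comparison vectors over shrinking windows, an idea from the last-iterate analysis of stochastic gradient descent (Shamir & Zhang, 2013; Harvey et al., 2019; Jain et al., 2019).

Given $k\in W_t$, let $i$ minimise $\ell(w_i)$ over $k\le i\le t$. If $i=t$, then $\ell(w_t)\le\ell(w_k)$ and we stop. Otherwise take $v=w_i$ and $n=t+1-i\ge2$. The updates $i,\dots,t$ are regular by (20). Also $g_i,\dots,g_t\ge0$, by (18) with $a=0$ and the choice of $i$; after convergence these quantities vanish.

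Thus (21) holds with $D_i=0$. Among the last $\lfloor n/2\rfloor\ge n/3$ indices there is therefore a $k'$ with $g_{k'}\le3(4n\Delta^2+9\lambda_+^2\Lambda_t)/\lambda_-$. By (18),
$$\ell(w_{k'})\le\ell(w_k)+\bar\nu\,\frac{12n\Delta^2+27\lambda_+^2\Lambda_t}{\lambda_-},\qquad t+1-k'\le n/2.$$

We start from the index in (23) and repeat this step. We arrive at $t$ after at most $\log_2t$ repetitions, and the values of $n$ add up to at most $2t$. The total increase of the loss is at most
$$\bar\nu\,\frac{24t\Delta^2+27\lambda_+^2\Lambda_t\log_2t}{\lambda_-},$$
which is at most $\bar\nu a_t/2$ for $K$ large enough. This proves (16). $\square$

**Example 2** Let $\epsilon=\zeta=1/2$, so that $a_t=K(R/\beta)(\eta\Lambda_t\ln t+1/\eta)$. Given $B\ge1/R$ and $0<\alpha\le1/4$, let $T\ge2$ be the least integer with $T\ge4K^2(RB/\alpha)^2\Lambda_T\ln T$. Then
$$T=O\!\left(\frac{R^2B^2}{\alpha^2}\,\ln\frac{RB}\alpha\,\ln\frac{RB}{\alpha p}\right).\tag{24}$$
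Choose $\beta=\sqrt T/B$ and $\eta=(\Lambda_T\ln T)^{-1/2}$. Then $r_T=B$, we have $a_t\le\alpha$ for $2\le t\le T$, and $r_{t+1}-r_t\le r_1\le\alpha/(2R)$. With probability at least $1-p$, one run has both of the following properties.

- Every iterate with $2\le t\le T$ satisfies $\|w_t\|\le r_t$ and $\ell(w_t)\le\ell^*(r_t)+\alpha$. Since $\ell^*$ is $R$-Lipschitz, for every $r\in[r_2,B]$ the last iterate with $r_t\le r$ solves the problem of radius $r$ to within $2\alpha$. The zero vector does so for $r<r_2$.
- For every $v$ with $1/R\le\|v\|\le B/(1+\alpha)$, some iterate satisfies
$$\|w_k\|\le(1+2\alpha)\|v\|,\qquad\ell(w_k)\le(1+\alpha)\ell(v).\tag{25}$$
This follows from (17) at the first $t$ with $r_t\ge(1+\alpha)\|v\|$.

The number of updates does not grow as $\ell(v)$ becomes small. On separable data with $B\ge(1+\alpha)/\gamma$, the single choice $v=u/\gamma$ in (25) recovers a maximum margin guarantee, namely a margin of at least $\gamma/(1+2\alpha)$.

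**Remark 2** Apart from its logarithms, (24) is optimal even for the single radius $B$. The argument is the standard one for sparse approximation (see, e.g., Clarkson, 2010). Take $m=\lfloor(RB/2\alpha)^2\rfloor$ orthogonal patterns of length $R$, and put $x=RB/\sqrt m\in[2\alpha,1]$. Then $\ell^*(B)\le1-x$. A vector of norm at most $B$ in the span of $n$ patterns has loss at least $1-x\sqrt{n/m}$. Accuracy $\alpha$ therefore requires $n\ge m/4\ge R^2B^2/(20\alpha^2)$. A PLA adds at most one pattern to this span per update.

**Efficient Implementation:** Tracing the path requires no computation beyond (1) and (2). The solution for radius $r$ is read off when the counter reaches $\lfloor(\beta r)^{1/\epsilon}\rfloor$.

In Example 2 the number of patterns drawn is controlled too. Take $R=1$, so that $\lambda_k=\lambda=\eta/\beta$, and assume $\ell^*(B)>0$. Summing
$$\|w_{k+1}\|^2\le\|w_k\|^2+2\lambda\,w_k\cdot y^{(k)}+\lambda^2+\beta^{-2}$$
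gives $\sum_{k<T}(1-w_k\cdot y^{(k)})\le(1+\alpha)T$. Given the past, the $k$-th summand has mean $\ell(w_k)/\nu(w_k)$, and the $k$-th update takes $1/\nu(w_k)$ draws on average. The whole run therefore uses at most $(1+\alpha)T/\ell^*(B)$ draws in expectation.

## 4. Comparisons

We compare proven guarantees only and report no experiments.

**Comparison with PLAs:** Theorem 1 adds three things to the limit theorem of Tsampouka and Shawe-Taylor (2007): a converse, matching rates for the margin, and the limit of the entire trajectory. Its proof does not use $\zeta\le1$.

Among later PLAs that do not know $\gamma$, the Perceptron with variable shrinking reaches the fraction $1-\alpha$ in $(\alpha^{-2}+O(\alpha^{-1}))R^2/\gamma^2$ updates. If $\gamma$ is known, constant shrinking needs $O(\alpha^{-1}\ln(1/\alpha)R^2/\gamma^2)$ updates (Panagiotakopoulos & Tsampouka, 2012). For the endpoint alone, at a prescribed accuracy, Remark 1 matches the first bound and improves neither. Our gain lies in the rest of the path and in inseparable data, which those results do not cover.

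**Comparison with SVMs:** The closest soft margin result is the Stochastic Batch Perceptron of Cotter et al. (2012), which builds on Hazan et al. (2011). The multiplicative criterion in (25) and the use of a random margin violator as the update direction appear in that work. It obtains one trade-off, selected in advance by a slack parameter, in $O(R^2\|v\|^2/\alpha^2)$ iterations. Each iteration computes its threshold from all $m$ patterns. Theorem 2 obtains all trade-offs in one run whose threshold depends only on the counter. The iterate in (25) must be identified by evaluating losses, whereas (16) needs no selection.

Approximate path methods solve separate problems at a number of parameter values, $\Theta(\alpha^{-1/2})$ in the worst case (Giesen et al., 2012). We do not claim that such schemes, which may rerun a solver or use the full sample at each step, must cost more in total.

The single-run guarantees known to us have a different scope. Dong et al. (2025) assume smooth, strongly convex objectives. Tarrès and Yao (2014) follow the path of the square loss, and Freund et al. (2017) bound the average error along the Lasso path. Ji et al. (2020) compare gradient descent with the path through their limiting directions, and Molitor et al. (2021) decrease the regularisation of the hinge loss in order to reach the hard margin solution. Inequality (16) concerns a non-smooth loss, holds at every iterate, and has an error proportional to the recent rate of margin errors.

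## 5. Conclusions

The decreasing threshold of MICRA acts as a continuation in the regularisation parameter of the soft margin SVM. The condition $\epsilon\delta+\zeta>0$ suppresses oscillation around the path, and $\epsilon\delta+\zeta<1$ lets the weight vector keep up with it. If either fails, two patterns in the plane suffice to lose both the path and the maximum margin. With projection onto the ball, the same rules follow the path of an arbitrary distribution in a number of updates that is optimal for PLAs up to logarithmic factors. We leave open whether these factors can be removed, and whether the exponent in (8) is the best possible on a fixed training set.
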